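\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}[0,T]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\os}{\bar{\sigma}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\qB}{\langle B\rangle}

\begin{document}

\title{The exact limit of weak coupling for forward-backward stochastic control systems driven by $G$-Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Li and Hu obtained optimality conditions for coupled forward-backward control systems driven by $G$-Brownian motion under a weak coupling assumption. We determine how far this assumption can be relaxed. The noise and the backward state are scalar, the forward state has dimension $n$, and the coefficients are random with prescribed bounds on their derivatives. We give an explicit horizon $T_n$ such that, for $T<T_n$, every such system is uniquely solvable and the optimality conditions hold. For each $T\geq T_n$ we construct an affine system with no solution. The horizon $T_1$ does not depend on the volatility. For $n\geq2$ there is one common, strictly smaller horizon, which tends to zero as the upper volatility grows. At this critical horizon, uniqueness holds for every system if and only if the volatility is uncertain. Under uncertain volatility and for every $T>T_n$, we also construct a uniquely solvable system in which the variational inequality of Li and Hu is satisfied by a maximizer of the cost that has a direction of strict descent.

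\section{Introduction}

Peng's $G$-expectation \cite{P2019} describes a noise $B$ whose volatility is only known to lie in an interval $[\us,\os]$. Backward equations driven by such a noise were solved by Hu, Ji, Peng and Song \cite{HJPS}, and Hu and Ji \cite{HJ} proved a maximum principle for the associated decoupled control systems. Recently, Li and Hu \cite{LH} treated the coupled system
\begin{equation}
\left\{
\begin{array}{rl}
dX_t= & b(t,X_t,Y_t,u_t)dt+\sigma(t,X_t,Y_t,u_t)dB_t,\\
dY_t= & f(t,X_t,Y_t,Z_t,u_t)dt+Z_tdB_t+dK_t,\\
X_0= & x_0\in\R^n,\quad Y_T=\phi(X_T)\in\R,
\end{array}
\right. \label{sys}
\end{equation}
with a convex control domain and the cost $J(u)=Y_0$. They showed that an optimal control $u^*$ satisfies
\begin{equation}
\inf_{\alpha>0}\sup_{P\in\cP^{*\alpha}}E_P\left[\int_0^T H_v^P(t)\cdot(u_t-u_t^*)dt\right]\geq0\quad\text{for every admissible }u, \label{VI}
\end{equation}
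and that (\ref{VI}) implies optimality under convexity assumptions. Here $\cP^{*\alpha}$ is the Prohorov $\alpha$-neighbourhood of the set of worst-case measures, and $H_v^P$ is the gradient of the Hamiltonian in the control, computed from an adjoint equation under $P$. They work with $n=1$ and indicate that higher dimensions are similar.

These results rest on the well-posedness theorem of Li \cite{Li}. Let $L_1$ bound $b_x,\sigma_x,f_y,f_z$, let $L_2$ bound $b_y,\sigma_y$, and let $L_3$ bound $f_x,\phi_x$. With $\delta=L_2L_3$, the assumption in \cite{LH} is
\begin{equation}
8\delta^2T(1+T)[T+4\os^2+2\os^2T(1+2L_1+2\os^2L_1^2)]\,e^{T+2L_1T+(32\os^2+8\us^{-2})L_1^2T+8L_1^2T^2}<1. \label{H3}
\end{equation}
It becomes more restrictive both when $\os$ increases and when $\us$ decreases. We ask which parts of this restriction are unavoidable.

For classical Brownian motion, weak coupling conditions go back to Pardoux and Tang \cite{PT}. Ma, Wu, Zhang and Zhang \cite{MWZZ} bounded the slope of the decoupling field through a characteristic BSDE and a dominating ODE, and found sharp conditions for linear equations with constant coefficients. Their analysis is one-dimensional. Zhang \cite{Zh} allowed a vector-valued $Y$, but left the case of a vector-valued $X$ open. Hu, Ren and Touzi \cite{HRT} found dominating ODEs in any dimension, and with them a sufficient horizon for solvability. To our knowledge the optimal horizon for $n\geq2$ has not been identified, even for classical Brownian motion.

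In this paper, we show that it is
\begin{equation}
T_n=\int_\delta^\infty\frac{dx}{\delta+(2L_1+L_1^2)x+(1+L_1)x^2+I_{\{n\geq2\}}\dfrac{x}{2\os^2}\left[(\os^2(L_1+x)-L_1)^+\right]^2}. \label{Tn}
\end{equation}
More precisely, fix $L_1\geq0$ and $L_2,L_3>0$. Consider all systems (\ref{sys}) with one-dimensional $B$ and possibly random coefficients that obey these bounds and the regularity assumptions of \cite{LH}, which are (A1)--(A3) below.

\begin{itemize}
\item If $T<T_n$, the state and adjoint equations are uniquely solvable, and the left side of (\ref{VI}) is the one-sided directional derivative of $J$. Hence (\ref{VI}) is necessary, and it is sufficient under convexity (Theorems \ref{th-wp} and \ref{th-mp}).
\item If $T\geq T_n$, the state equation and the adjoint equation can each fail to have a solution. If $T>T_n$, the state equation can have a continuum of solutions (Theorem \ref{th-ex}).
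\item If $T>T_n$ and $\us<\os$, there is a system, uniquely solvable for every control, in which the directional derivative is negative while the left side of (\ref{VI}) is $+\infty$ (Theorem \ref{th-void}).
\item If $n\geq2$ and $T=T_n$, then every system has at most one solution if and only if $\us<\os$ (Theorem \ref{th-crit}).
\end{itemize}

The right side of (\ref{Tn}) decreases from $\infty$ to $0$ as $\delta$ increases. So $T<T_n$ is again a smallness condition on $L_2L_3$, and it is the weakest one that works for the whole class. It does not involve $\us$, and for $n=1$ it does not involve $\os$ either. For instance, let $n=T=L_1=\os=1$ and $\us=1/2$. Then (\ref{H3}) requires $\delta<4\cdot10^{-18}$, while the exact threshold lies between $0.05$ and $0.07$. For $n\geq2$ and $L_1>0$, the denominator in (\ref{Tn}) is at least $\os^2x(L_1^2+x^2)/2$, so that $T<T_n$ forces
\[
\delta^2<L_1^2\big/\big(e^{\os^2L_1^2T}-1\big).
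\]
Thus an exponential loss in $\os^2L_1^2T$ can be removed in dimension one and cannot be removed in any higher dimension.

The number $T_1$ is the explosion time of the Riccati equation that the method of \cite{MWZZ} attaches to these bounds. We include $n=1$ because it is the setting of \cite{LH}; the new horizon concerns $n\geq2$. There the diffusion can rotate the state, and the It\^o correction of a rotation pushes the state outwards. This turns coupling through $\sigma$ into an effective drift and produces the cubic term in (\ref{Tn}).

We use several known ideas. Equation (\ref{ric}) below is a vector form of the characteristic BSDE of \cite{MWZZ}. Duality under a reference measure comes from \cite{Li,LH}, the proof of Theorem \ref{th-mp} follows the scheme of \cite{LH}, and existence is obtained by the continuation method of Hu and Peng \cite{HP}. Planar martingales with tangential noise are studied by Cox and Robinson \cite{CR}. At $T=T_n$ our rotation has infinite quadratic variation near time zero. To make it adapted, we carry over to the $G$-framework the reflection coupling that \'Emery and Schachermayer \cite{ES} used for circular Brownian motion.

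The rest of the paper is arranged as follows. Section 2 collects the facts on $G$-expectation that we need and formulates the problem. Section 3 proves the optimality conditions for $T<T_n$. Section 4 constructs the counterexamples, and Section 5 treats uniqueness at $T=T_n$.

\section{Preliminaries and formulation of the problem}

Let $0<\us\leq\os<\infty$ and $G(a)=\frac12(\os^2a^+-\us^2a^-)$. The classical case $\us=\os$ is allowed. Let $B$ be the canonical process on $\Omega_T=C_0[0,T]$, and let $\E$ and $\E_t$ be the $G$-expectation and its conditional versions. The spaces $L_G^k(\Omega_t)$, $S_G^k(0,T)$ and $M_G^{j,k}(0,T)$ are as in \cite{LH,P2019}. They are the completions of the bounded Lipschitz cylinder variables, cylinder processes and step processes under the respective norms
\[
\E[|\xi|^k]^{1/k},\qquad \E\Big[\sup_{t\leq T}|\eta_t|^k\Big]^{1/k},\qquad \E\Big[\Big(\int_0^T|\eta_t|^jdt\Big)^{k/j}\Big]^{1/k}.
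\]
We write $M_G^k=M_G^{k,k}$, and use the same symbols for vector-valued objects. Vectors carry the Euclidean norm and matrices the operator norm.

Part (i) of the next theorem is contained in \cite{DHP,P2019}, part (ii) in \cite{STZ,Song}, and part (iii) in \cite{P2019}.

\begin{theorem}
\label{th-G}
\begin{description}
\item[(i)] There is a convex, weakly compact set $\cP$ of probability measures such that $\E[\xi]=\max_{P\in\cP}E_P[\xi]$ and $P\mapsto E_P[\xi]$ is weakly continuous on $\cP$, for every $\xi\in L_G^1(\Omega_T)$. Under each $P\in\cP$, $B$ is a martingale and $d\qB_t=\gamma_tdt$ with $\us^2\leq\gamma_t\leq\os^2$. The set $\cP$ contains every law under which $B$ is such a martingale with deterministic $\gamma$.
\item[(ii)] If $k>1$ and $\xi\in L_G^k(\Omega_T)$, then $\E[\sup_{t\leq T}\E_t[|\xi|]]\leq C_k\E[|\xi|^k]^{1/k}$.
\item[(iii)] If $\eta\in M_G^2(0,T)$, then $\int_0^\cdot\eta_sd\qB_s-\int_0^\cdot2G(\eta_s)ds$ is a non-increasing $G$-martingale.
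\end{description}
\end{theorem}

We extend $\E$ to nonnegative measurable variables as $\sup_{P\in\cP}E_P$. The abbreviation q.s.\ means $P$-a.s.\ for all $P\in\cP$. The measures with $\gamma\equiv\os^2$ and $\gamma\equiv\us^2$ are denoted by $\bar P$ and $\underline P$. Under a fixed $P$ we use the completed right-continuous filtration $(\cF_t^P)$ of $B$.

Fix $\beta>2$, $L_1\geq0$ and $L_2,L_3>0$. The control domain $U\subset\R^m$ is nonempty and convex, and $\cU$ consists of the $U$-valued processes in $M_G^{2,\beta}(0,T)$. The coefficients $b,\sigma$ take values in $\R^n$, and $f,\phi$ in $\R$. They may depend on $\omega$, and $b,\sigma,f$ are progressively measurable. Our assumptions are those of \cite{LH} without (\ref{H3}).

\begin{description}
\item[(A1)] For fixed $(x,y,z,v)$, we have $b,f\in M_G^{1,\beta}(0,T)$, $\sigma\in M_G^{2,\beta}(0,T)$ and $\phi\in L_G^\beta(\Omega_T)$.
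\item[(A2)] The coefficients are differentiable in $(x,y,z,v)$, the derivatives in $v$ are bounded, and
\[
|b_x|,|\sigma_x|,|f_y|,|f_z|\leq L_1,\qquad |b_y|,|\sigma_y|\leq L_2,\qquad |f_x|,|\phi_x|\leq L_3.
\]
\item[(A3)] These derivatives have a modulus of continuity $\varpi$ in $(x,y,z,v)$ that is independent of $(t,\omega)$. We take $\varpi$ bounded and nondecreasing.
\end{description}

\begin{definition}
A solution of (\ref{sys}) is a quadruple $(X,Y,Z,K)$ satisfying (\ref{sys}) such that $X,Y\in S_G^2(0,T)$, $Z\in M_G^2(0,T)$, and $K$ is a non-increasing $G$-martingale with $K_0=0$ and $K_T\in L_G^2(\Omega_T)$.
\end{definition}

Set $\cS=\bigcap_{2\leq k<\beta}S_G^k(0,T)$. For the following facts on decoupled equations, see \cite[Theorem 4.1 and Proposition 5.1]{HJPS} and \cite[Theorems 2.4, 2.6 and 3.1]{Li}.

\begin{theorem}
\label{th-dec}Assume (A1) and (A2), and let $u\in\cU$. For each given $Y\in\cS$, the forward equation in (\ref{sys}) has a unique solution $X\in\cS$. For each given $X\in\cS$, the backward equation has a unique solution $(Y,Z,K)$, and $Y\in\cS$. If $Y'$ corresponds in the same way to $(X',u')$, then for $k\in[2,\beta)$,
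\begin{equation}
|Y_t-Y'_t|^k\leq C\,\E_t\Big[\Big(\sup_{s\leq T}|X_s-X'_s|+\int_0^T|u_s-u'_s|ds\Big)^k\Big]. \label{bsde-est}
\end{equation}
\end{theorem}

Let $(X^*,Y^*,Z^*,K^*)$ solve (\ref{sys}) for a control $u^*$, and evaluate all derivatives along it. The adjoint equation under $P\in\cP$ is
\begin{equation}
\left\{
\begin{array}{l}
dl_t=(-f_yl_t+b_y\cdot p_t+\gamma_t\sigma_y\cdot q_t)dt-\gamma_t^{-1}f_zl_tdB_t,\\
dp_t=(f_xl_t-b_x^\top p_t-\gamma_t\sigma_x^\top q_t)dt+q_tdB_t+dN_t,\qquad p_T=\phi_xl_T,
\end{array}
\right. \label{adj}
\end{equation}
with $l_0=1$. A solution has $l$ continuous, $p$ c\`adl\`ag, and $E_P[\sup_t(l_t^2+|p_t|^2)+\int_0^T|q_t|^2dt]<\infty$. The process $N$ is a square integrable martingale that starts from zero and is strongly orthogonal to $B$. The Hamiltonian is $H=b\cdot p+\gamma_t\sigma\cdot q-fl$. With $d$ the Prohorov metric, put
\[
\cP^*=\{P\in\cP:E_P[K_T^*]=0\},\qquad \cP^{*\alpha}=\{P\in\cP:d(P,\cP^*)\leq\alpha\},
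\]
\[
\Lambda^P(u)=E_P\Big[\int_0^T(b_v^\top p_t+\gamma_t\sigma_v^\top q_t-f_vl_t)\cdot(u_t-u_t^*)dt\Big],\qquad \mathcal D(u)=\inf_{\alpha>0}\sup_{P\in\cP^{*\alpha}}\Lambda^P(u).
\]
Thus (\ref{VI}) reads $\mathcal D(u)\geq0$ for all $u\in\cU$.

Finally, we rewrite (\ref{Tn}). For $\lambda\geq0$, set $\Theta_1(\lambda)=L_1\lambda$ and, for $n\geq2$,
\begin{equation}
\Theta_n(\lambda)=\max_{0\leq c\leq\lambda}\Big\{L_1c+\frac{\os^2}{2}(\lambda^2-c^2)\Big\}=L_1\lambda+\frac{[(\os^2\lambda-L_1)^+]^2}{2\os^2}. \label{Theta}
\end{equation}
The maximum is attained at $c=\lambda\wedge c_0$, where $c_0=L_1/\os^2$. Define
\[
F_n(r)=L_3+r\big[2L_1+L_2r+\Theta_n(L_1+L_2r)\big],\qquad T_n(a)=\int_a^\infty\frac{dr}{F_n(r)}.
\]
The substitution $x=L_2r$ shows that $T_n=T_n(L_3)$.

\section{Optimality conditions below the critical horizon}

In this section we suppose that $|\phi_x|\leq a$ for a constant $a\in(0,L_3]$. The main case is $a=L_3$; a smaller value is needed only in Theorem \ref{th-void}. Let $r$ solve
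\[
r'(t)=-F_n(r(t)),\qquad r(T)=a.
\]
It is finite and decreasing on $(T-T_n(a),T]$. The letter $C$ denotes constants whose value may vary.

By \emph{linear data} we mean progressively measurable processes $b_x,b_y,\sigma_x,\sigma_y,f_x,f_y,f_z$ and a random vector $\phi_x$ that obey the bounds in (A2) and $|\phi_x|\leq a$. Given linear data and $P\in\cP$, consider the $\R^n$-valued equation
\begin{equation}
d\mu_t=g(t,\mu_t,\nu_t)dt+\nu_tdB_t+dM_t,\qquad\mu_T=\phi_x, \label{ric}
\end{equation}
where
\[
g(t,\mu,\nu)=f_x+f_y\mu+f_z\nu-(b_x+b_y\mu^\top)^\top\mu-(\sigma_x+\sigma_y\mu^\top)^\top(\gamma_t\nu-f_z\mu).
\]
Here $M$ is a square integrable martingale strongly orthogonal to $B$. On an interval $[t_1,t_2]$, let $\|\nu\|_*^2$ be the supremum of $\|E_P[\int_\tau^{t_2}|\nu_s|^2ds\,|\,\cF_\tau^P]\|_\infty$ over stopping times $\tau$ with values in that interval. We call a solution \emph{regular} if $\mu$ is bounded and $\|\nu\|_*<\infty$.

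\begin{lemma}
\label{le-ric}Let $t_0\in[0,T]$ satisfy $T-t_0<T_n(a)$. For all linear data and all $P\in\cP$, equation (\ref{ric}) has a regular solution on $[t_0,T]$ with $|\mu_t|\leq r(t)$. Moreover, $\|\nu\|_*$ is bounded independently of the data and of $P$.
\end{lemma}

\begin{proof}
Put $R=r(t_0)$. It suffices to find $h\in(0,1]$, independent of the data and of $P$, with the following property. If $[t_1,t_2]\subset[t_0,T]$ has length at most $h$ and $\xi$ is $\cF^P_{t_2}$-measurable with $|\xi|\leq r(t_2)$, then the equation with $\mu_{t_2}=\xi$ has a solution on $[t_1,t_2]$ with $|\mu_t|\leq r(t)$ and $\|\nu\|_*\leq3R/\us$.

\emph{Step 1: local existence.} Let $\eta$ be a process with $E_P[\int_\tau^{t_2}|\eta_s|ds\,|\,\cF_\tau^P]\leq\kappa$ for all $\tau$. The Kunita--Watanabe decomposition gives a solution of $d\mu=\eta\,dt+\nu\,dB+dM$, $\mu_{t_2}=\xi$. Conditioning, and It\^o's formula for $|\mu|^2$, yield
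\[
\|\mu\|_\infty\leq\|\xi\|_\infty+\kappa,\qquad \us\|\nu\|_*\leq\sqrt2(\|\xi\|_\infty+\kappa).
\]
For $|\mu|,|\mu'|\leq2R$ we have $|g(t,\mu,\nu)|\leq C(1+|\nu|)$ and
\[
|g(t,\mu,\nu)-g(t,\mu',\nu')|\leq C(1+|\nu|)|\mu-\mu'|+C|\nu-\nu'|.
\]
Also $E_P[\int_\tau^{t_2}|\nu_s|ds\,|\,\cF^P_\tau]\leq\sqrt h\|\nu\|_*$. Hence, for small $h$, the Picard map is a contraction of the set $\{\|\mu\|_\infty\leq2R,\ \|\nu\|_*\leq3R/\us\}$ for the norm $\|\mu\|_\infty+\|\nu\|_*$. Let $(\mu,\nu)$ be its fixed point.

\emph{Step 2: the bound on $\mu$.} Where $\mu\neq0$, set $e=\mu/|\mu|$ and $\Sigma=\sigma_xe+|\mu|\sigma_y$, so that $|\Sigma|\leq L_1+L_2|\mu|$. Write $\nu=\nu_1e+\nu_2$ and $\Sigma=\Sigma_1e+\Sigma_2$ with $\nu_2,\Sigma_2\perp e$. If $n=1$, then $\nu_2=\Sigma_2=0$. We compute
\begin{align*}
e\cdot g+\frac{\gamma|\nu_2|^2}{2|\mu|}={}&e\cdot f_x+f_y|\mu|-|\mu|\,e\cdot(b_xe+|\mu|b_y)+f_z|\mu|\Sigma_1\\
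&+\gamma\Big(\frac{|\nu_2|^2}{2|\mu|}-\Sigma_2\cdot\nu_2\Big)+(f_z-\gamma\Sigma_1)\nu_1.
\end{align*}
The expression in large parentheses is at least $-|\mu||\Sigma_2|^2/2$. Furthermore,
\[
L_1|\Sigma_1|+\tfrac12\os^2|\Sigma_2|^2\leq\Theta_n(L_1+L_2|\mu|).
\]
With the bounded process $\vartheta=f_z-\gamma\Sigma_1$, we get
\begin{equation}
e\cdot g+\frac{\gamma|\nu_2|^2}{2|\mu|}\geq-F_n(|\mu|)+\vartheta\nu_1. \label{key}
\end{equation}

Choose a convex $\psi\in C^2(\R^n)$ with $\psi(x)=|x|$ for $|x|\geq a$. Then $\psi(x)\leq a$ for $|x|\leq a$. Fix $t\in[t_1,t_2]$ and put
\[
D_s=\psi(\mu_s)-r(s),\qquad \tau=\inf\{s\geq t:|\mu_s|\leq r(s)\}\leq t_2.
\]
Right continuity gives $D_\tau\leq0$. In It\^o's formula for $\psi(\mu)$, the second order and jump terms due to $M$ are nonnegative by convexity, and there is no cross term between $M$ and $B$. Let $C_1$ be the Lipschitz constant of $F_n$ on $[0,2R]$. By (\ref{key}), on $(t,\tau]$,
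\[
dD_s\geq(-C_1D_s+\vartheta\nu_1)ds+\nu_1dB_s+\nabla\psi(\mu_{s-})\cdot dM_s.
\]
Let $d\Gamma_s=\Gamma_s(C_1ds-\gamma_s^{-1}\vartheta\,dB_s)$ on $[t,\tau]$, with $\Gamma_t=1$. Then $\Gamma D$, stopped at $\tau$, is a local submartingale dominated by the integrable variable $C\sup_s\Gamma_s$. Hence $D_t\leq E_P[\Gamma_\tau D_\tau\,|\,\cF_t^P]\leq0$, which gives $|\mu_t|\leq r(t)$.
\end{proof}

The next lemma links (\ref{ric}) with the adjoint equation and with the linear system
\begin{equation}
\left\{
\begin{array}{l}
d\hat X_t=(b_x\hat X_t+b_y\hat Y_t+b^0_t)dt+(\sigma_x\hat X_t+\sigma_y\hat Y_t+\sigma^0_t)dB_t,\\
d\hat Y_t=(f_x\cdot\hat X_t+f_y\hat Y_t+f_z\hat Z_t+f^0_t)dt+\hat Z_tdB_t+d\hat K_t,\qquad \hat Y_T=\phi_x\cdot\hat X_T+\phi^0.
\end{array}
\right. \label{lin}
\end{equation}
In (\ref{lin}), $\hat K$ is continuous and of finite variation. We always require square integrability of its total variation and of $\sup_t|\hat X_t|$, $\sup_t|\hat Y_t|$, $(\int_0^T\hat Z_t^2dt)^{1/2}$, $\phi^0$ and
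\[
\Xi:=\int_0^T(|b^0_t|+|f^0_t|)dt+\Big(\int_0^T|\sigma^0_t|^2dt\Big)^{1/2}.
\]

\begin{lemma}
\label{le-adj}Fix linear data and $P\in\cP$, and suppose that (\ref{ric}) has a regular solution on $[t,T]$. For each $l_t\in L^2(\cF_t^P)$, equation (\ref{adj}) has a unique solution on $[t,T]$, given by $p=l\mu$, $q=l(\nu-\gamma^{-1}f_z\mu)$ and
\begin{equation}
dl_s=l_s\big[\big(-f_y+b_y\cdot\mu_s+\sigma_y\cdot(\gamma_s\nu_s-f_z\mu_s)\big)ds-\gamma_s^{-1}f_zdB_s\big]. \label{l}
\end{equation}
If $l_t=1$, then $l>0$ and
\begin{equation}
E_P\Big[\sup_{t\leq s\leq T}(l_s^4+|p_s|^4)+\int_t^T|q_s|^2ds\,\Big|\,\cF_t^P\Big]\leq C, \label{mom}
\end{equation}
where $C$ depends on $P$ and the data only through bounds for $\|\mu\|_\infty$ and $\|\nu\|_*$. In this case every solution of (\ref{lin}) satisfies
\begin{equation}
\hat Y_t-\mu_t\cdot\hat X_t=E_P\Big[l_T\phi^0+\int_t^T(p_s\cdot b_s^0+\gamma_sq_s\cdot\sigma_s^0-l_sf_s^0)ds-\int_t^Tl_sd\hat K_s\,\Big|\,\cF_t^P\Big]. \label{dual}
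\end{equation}
\end{lemma}

\begin{proof}
Define $l,p,q$ as stated and let $dN=l\,dM$. The product rule gives (\ref{adj}). By the energy inequalities (see \cite{Ka}),
\[
E_P\Big[\Big(\int_t^T|\nu_s|^2ds\Big)^j\,\Big|\,\cF_t^P\Big]\leq j!\,\|\nu\|_*^{2j},\qquad j\geq1.
\]
Thus $\int_t^T|\nu_s|^2ds$ has a bounded conditional exponential moment of some positive order. It follows that $\int_t^T|\nu_s|ds$ has bounded conditional exponential moments of every order. If $l_t=1$, then $l$ is a stochastic exponential with bounded integrand, multiplied by a positive factor that is at most $\exp(C+C\int_t^T|\nu_s|ds)$. This proves (\ref{mom}). The required integrability for general $l_t$ follows by conditioning.

For uniqueness, take any solution and suppose that $p_{t_2}=l_{t_2}\mu_{t_2}$, as is true for $t_2=T$. Let $t_1=t\vee(t_2-h)$. On $[t_1,t_2]$, subtract the solution constructed above with the same value of $l_{t_1}$. The difference satisfies $\tilde l_{t_1}=0$ and $|\tilde p_{t_2}|\leq\|\mu\|_\infty|\tilde l_{t_2}|$. The usual $L^2$-estimates for the forward and the backward equation give
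\[
E_P\Big[\sup_s\tilde l_s^2\Big]\leq ChE_P\Big[\sup_s|\tilde p_s|^2+\int_{t_1}^{t_2}|\tilde q_s|^2ds\Big]\leq C^2hE_P\Big[\sup_s\tilde l_s^2\Big].
\]
For small $h$ the difference vanishes. After finitely many steps, the stated formulas hold on all of $[t,T]$.

Finally, the finite variation part of $d(l\hat Y-p\cdot\hat X)$ is $(lf^0-p\cdot b^0-\gamma q\cdot\sigma^0)ds+l\,d\hat K$. Its local martingale part is a martingale by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. This gives (\ref{dual}).
\end{proof}

We now pass from a single measure to the $G$-expectation.

\begin{lemma}
\label{le-est}Let $k\in[2,\beta)$. Suppose that (\ref{lin}) holds q.s.\ with linear data, $\hat X_0=0$, $\phi^0=0$ and $\hat X,\hat Y\in S_G^k(0,T)$. Suppose also that $\hat K=K-K'$, where $K,K'$ are continuous non-increasing $G$-martingales with terminal values in $L_G^2(\Omega_T)$. If $t_0\in[0,T]$ and $T-t_0<T_n(a)$, then
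\begin{equation}
\E\big[\big((|\hat Y_t|-r(t)|\hat X_t|)^+\big)^k\big]\leq C\,\E[\Xi^k],\qquad t\in[t_0,T]. \label{cone}
\end{equation}
If $T<T_n(a)$, then
\begin{equation}
\E\Big[\sup_{t\leq T}|\hat X_t|^k\Big]+\sup_{t\leq T}\E[|\hat Y_t|^k]\leq C\,\E[\Xi^k]. \label{apriori}
\end{equation}
The constants are independent of the linear data and of $k\in[2,\beta)$.
\end{lemma}

\begin{proof}
Let $\eta=((\hat Y_t-r(t)|\hat X_t|)^+)^k\in L_G^1(\Omega_t)$. Since $K$ is a $G$-martingale, $\E[\eta+K_T-K_t]=\E[\eta]$. Choose $P\in\cP$ attaining the left side. As $K_T-K_t\leq0$, we must have $E_P[\eta]=\E[\eta]$ and $K_T=K_t$ $P$-a.s.

Under this $P$ we have $-\int_t^Tl\,d\hat K=\int_t^Tl\,dK'\leq0$. Lemmas \ref{le-ric} and \ref{le-adj} therefore give
\[
\hat Y_t-r(t)|\hat X_t|\leq\hat Y_t-\mu_t\cdot\hat X_t\leq CE_P[\Xi^2\,|\,\cF_t^P]^{1/2}.
\]
By Jensen's inequality, $\E[\eta]\leq C\E[\Xi^k]$. Exchanging $K$ and $K'$ gives the same bound for $-\hat Y$, and (\ref{cone}) follows.

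If $T<T_n(a)$, take $t_0=0$. Then $\E[|\hat Y_t|^k]\leq C\E[|\hat X_t|^k]+C\E[\Xi^k]$, and the forward equation yields
\[
\E\Big[\sup_{s\leq t}|\hat X_s|^k\Big]\leq C\E[\Xi^k]+C\int_0^t\E[|\hat X_s|^k]ds.
\]
Gronwall's inequality proves (\ref{apriori}).
\end{proof}

The difference of two solutions of (\ref{sys}) satisfies (\ref{lin}), with linear data obtained by averaging the derivatives along segments. If the controls are $u$ and $u'$, then $\phi^0=0$ and $|b^0|+|\sigma^0|+|f^0|\leq C|u-u'|$.

\begin{theorem}
\label{th-wp}Assume (A1)--(A3), $|\phi_x|\leq a$ and $T<T_n(a)$. For every $u\in\cU$, system (\ref{sys}) has a unique solution, and $X,Y\in\cS$. Along this solution, the adjoint equation has a unique solution under each $P\in\cP$. It satisfies $l>0$, and (\ref{mom}) holds uniformly in $P$.
\end{theorem}

\begin{proof}
The assertions on the adjoint equation follow from Lemmas \ref{le-ric} and \ref{le-adj}. By (\ref{apriori}), two solutions of (\ref{sys}) have the same $X$ and $Y$. Uniqueness of the semimartingale decomposition under each $P$ then shows that they have the same $Z$ and $K$.

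For existence, let $\theta\in[0,1]$ and $V\in\cS$. Denote by $(\theta,V)$ the system (\ref{sys}) in which the argument $Y_t$ of $b$ and $\sigma$ is replaced by $\theta Y_t+V_t$. Call $\theta$ good if $(\theta,V)$ has a solution with $X,Y\in\cS$ for every $V\in\cS$. By Theorem \ref{th-dec}, $0$ is good.

Write $[V]_k=\sup_t\E[|V_t|^k]^{1/k}$. The difference of such solutions of $(\theta,V)$ and $(\theta,V')$ satisfies (\ref{lin}) with $f^0=0$ and $|b^0|,|\sigma^0|\leq L_2|V-V'|$. Hence (\ref{apriori}) gives
\begin{equation}
\|X-X'\|_{S_G^k}+[Y-Y']_k\leq C_0[V-V']_k, \label{cont}
\end{equation}
with $C_0$ independent of $\theta$ and of $k\in[2,\beta)$.

Suppose that $\theta$ is good and $0<h\leq(1-\theta)\wedge(2C_0)^{-1}$. Given $V\in\cS$, start from $Y^0=0$ and let $(X^{j+1},Y^{j+1})$ come from the solution of $(\theta,V+hY^j)$. By (\ref{cont}), the sequence $X^j$ converges in every $S_G^k$, $k<\beta$, to some $X\in\cS$. Let $(Y,Z,K)$ solve the backward equation for this $X$. By (\ref{bsde-est}), $[Y^j-Y]_k\to0$. We may therefore pass to the limit in the forward equation, and obtain a solution of $(\theta+h,V)$. Thus $\theta+h$ is good. After finitely many steps $1$ is good, and we take $V=0$.
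\end{proof}

\begin{theorem}
\label{th-mp}Assume (A1)--(A3) and $T<T_n$. For all $u^*,u\in\cU$,
\begin{equation}
\lim_{\varepsilon\downarrow0}\frac{J(u^*+\varepsilon(u-u^*))-J(u^*)}{\varepsilon}=\mathcal D(u). \label{der}
\end{equation}
In particular, every optimal control satisfies (\ref{VI}). Conversely, if $\phi$ is convex, $H$ is convex in $(x,y,z,v)$ for all $l\geq0$ and $p,q\in\R^n$, and $u^*$ satisfies (\ref{VI}), then $u^*$ is optimal.
\end{theorem}

\begin{proof}
Let $\varepsilon\in(0,1]$ and $u^\varepsilon=u^*+\varepsilon(u-u^*)$. Hats denote the solution for $u^\varepsilon$ minus the solution for $u^*$. Fix $k\in(2,\beta)$. By (\ref{apriori}), (\ref{bsde-est}) and Theorem \ref{th-G}(ii),
\begin{equation}
\E\Big[\sup_t|\hat X_t|^k\Big]+\sup_t\E[|\hat Y_t|^k]\leq C\varepsilon^k,\qquad \E\Big[\sup_t|\hat Y_t|^2\Big]\leq C\varepsilon^2. \label{eps}
\end{equation}
Let $R_b,R_\sigma,R_f,R_\phi$ be the remainders in the first order Taylor expansions of the coefficients about the trajectory of $u^*$. Apply (\ref{dual}) at $t=0$ with the derivatives along that trajectory. For every $P\in\cP$,
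\begin{equation}
J(u^\varepsilon)-J(u^*)=\varepsilon\Lambda^P(u)+\mathcal R_\varepsilon^P-E_P\Big[\int_0^Tl_tdK_t^\varepsilon\Big]+E_P\Big[\int_0^Tl_tdK_t^*\Big], \label{exp}
\end{equation}
where $\mathcal R_\varepsilon^P=E_P[l_TR_\phi+\int_0^T(p\cdot R_b+\gamma q\cdot R_\sigma-lR_f)dt]$.

Write $\|\cdot\|_j$ for the norm in $L^j(P)$ or $L^j(dt\otimes P)$. Let $\mathcal Q_\varepsilon$ be the set of $P\in\cP$ with $\|K_T^*\|_2\wedge\|K_T^\varepsilon\|_2\leq\varepsilon$. It\^o's formula for $\hat Y^2$, the backward equation and (\ref{eps}) give
\[
\|\hat Z\|_2^2\leq C\varepsilon\big(\varepsilon+\|\hat Z\|_2+\|K_T^*\|_2+\|K_T^\varepsilon\|_2\big),\qquad \|K_T^\varepsilon-K_T^*\|_2\leq C(\varepsilon+\|\hat Z\|_2).
\]
Consequently,
\begin{equation}
\|\hat Z\|_2+\|K_T^*\|_2+\|K_T^\varepsilon\|_2\leq C\varepsilon\quad\text{for }P\in\mathcal Q_\varepsilon. \label{Z}
\end{equation}

Set $\Delta=|\hat X|+|\hat Y|+\varepsilon|u-u^*|$ and $\tilde\Delta=\Delta+|\hat Z|$. By (A3), (\ref{mom}) and H\"older's inequality,
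\[
|\mathcal R_\varepsilon^P|\leq C\|\varpi(\Delta)\Delta\|_2+C\|\varpi(\tilde\Delta)\|_4\|\tilde\Delta\|_2+C\|\varpi(|\hat X_T|)\|_4\|\hat X_T\|_2.
\]
The last two terms are $o(\varepsilon)$ uniformly on $\mathcal Q_\varepsilon$, by (\ref{eps}), (\ref{Z}) and Chebyshev's inequality. For the first term, note that $(\Delta/\varepsilon)^2$ is uniformly integrable for $dt\otimes P$, uniformly in $P$ and $\varepsilon$. This follows from (\ref{eps}) and the fact that $u-u^*$ is an $M_G^2$-limit of bounded processes. For every $A>0$,
\[
\|\varpi(\Delta)\Delta\|_2\leq\varpi(A\varepsilon)\|\Delta\|_2+C\|\Delta I_{\{\Delta>A\varepsilon\}}\|_2.
\]
Letting $\varepsilon\downarrow0$ and then $A\to\infty$, we conclude that $\sup_{P\in\mathcal Q_\varepsilon}|\mathcal R_\varepsilon^P|=o(\varepsilon)$.

The function $P\mapsto E_P[|K_T^*|^2]$ is continuous on the compact set $\cP$, and its zero set is $\cP^*$. So it tends to zero along a sequence if and only if $d(P,\cP^*)$ does.

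Choose $P_\varepsilon\in\cP$ with $K_T^\varepsilon=0$ $P_\varepsilon$-a.s., which is possible because $\E[K_T^\varepsilon]=0$. By (\ref{Z}), $d(P_\varepsilon,\cP^*)\to0$. By (\ref{exp}), $J(u^\varepsilon)-J(u^*)\leq\varepsilon\Lambda^{P_\varepsilon}(u)+o(\varepsilon)$. Hence the upper limit in (\ref{der}) is at most $\mathcal D(u)$, which is finite by (\ref{mom}).

Next choose $P$ with $\|K_T^*\|_2\leq\varepsilon^2$ and $\Lambda^P(u)\geq\mathcal D(u)-\varepsilon$. Then $P\in\mathcal Q_\varepsilon$, and (\ref{exp}) gives $J(u^\varepsilon)-J(u^*)\geq\varepsilon\mathcal D(u)-o(\varepsilon)$. This proves (\ref{der}).

For the converse take $\varepsilon=1$. The integrand in $\mathcal R_1^P$ is the first order Taylor remainder of $H$, so convexity and $l>0$ give $\mathcal R_1^P\geq0$. By (\ref{exp}), $J(u)-J(u^*)\geq\Lambda^P(u)-C\|K_T^*\|_2$ for every $P\in\cP$. Therefore $J(u)-J(u^*)\geq\mathcal D(u)\geq0$.
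\end{proof}

\section{Counterexamples at and beyond the critical horizon}

We look for coefficients that turn (\ref{key}) into an equality. For $n\geq2$, we identify the plane of the first two coordinates of $\R^n$ with $\mathbb C$; the dot still denotes the real inner product. Equality requires a unit vector that rotates with a speed $w_t$, and at the critical horizon $w$ is not square integrable near zero. In the classical case with $w_t=t^{-1/2}$, a rotation driven by $w\,dB$ cannot be adapted to $B$; see \cite[Lemma 2.7]{CR}. Following \cite{ES}, we allow the sense of rotation to change. Here the construction must also work under all $P\in\cP$ at once and stay within the spaces of (A1).

\begin{lemma}
\label{le-rot}Let $w:(0,\bar T]\to[0,\infty)$ be continuous and non-increasing, with $\int_0^{\bar T}w_tdt<\infty$ and $\int_0^{\bar T}w_t^2dt=\infty$. There exist $e,\chi\in M_G^\beta(0,\bar T)$, with values in the unit circle and in $\{-1,1\}$ respectively, such that $e_{\bar T}\in L_G^\beta(\Omega_{\bar T})$ and, q.s.\ on $(0,\bar T]$,
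\begin{equation}
de_t=i\chi_tw_te_t(dB_t-c_0d\qB_t)-\tfrac12w_t^2e_td\qB_t. \label{rot}
\end{equation}
\end{lemma}

\begin{proof}
Put $W=B-c_0\qB$. Equation (\ref{rot}) says that $e_t=e_s\exp(i\int_s^t\chi w\,dW)$ for $0<s\leq t$. Let $\Pi=\pi+L_1\int_0^{\bar T}w_tdt$. Choose $t_0\in(0,\bar T]$ with $w_{t_0}>0$, and then $t_k\downarrow0$ such that the intervals $I_k=[t_{k+1},t_k]$ satisfy
\[
\us^2\int_{I_k}w_t^2dt\geq2\Pi^2.
\]
On $I_k$ set $V_t^k=\int_{t_{k+1}}^tw\,dW$, and let $A_k=\{\sup_{I_k}|V^k|\geq\pi\}$.

Outside $A_k$, the martingale $\int_{t_{k+1}}^\cdot w\,dB$ stays in $(-\Pi,\Pi)$ throughout $I_k$ and accumulates quadratic variation at least $2\Pi^2$. Its conditional expected quadratic variation before leaving $(-\Pi,\Pi)$ is at most $\Pi^2$. Hence
\begin{equation}
P(A_k^c\,|\,\cF_{t_{k+1}}^P)\leq\tfrac12\quad\text{for every }P\in\cP. \label{half}
\end{equation}

\emph{Step 1: the rule on one interval.} Let $\zeta\in L_G^2(\Omega_{t_{k+1}})$ have modulus one. Let $d_t$ be the distance from $V_t^k$ to the set $\{x\in\R:\zeta\exp(-2ix)=1\}$, which is a translate of $\pi\mathbb Z$. Let $\tau$ be the first zero of $d$ in $I_k$, with $\tau=\infty$ if there is none. For $t\in I_k$ define
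\[
(e_t,\chi_t)=\begin{cases}(\zeta\exp(-iV_t^k),\,-1),&t<\tau,\\ (\exp(iV_t^k),\,1),&t\geq\tau.\end{cases}
\]
Then $e$ is continuous, starts from $\zeta$, and satisfies (\ref{rot}) on $I_k$. On $A_k$ we have $\tau\leq t_k$, so $e_{t_k}$ does not depend on $\zeta$ there.

We check that $\chi\in M_G^2(I_k)$. The variable $d_t$ is a Lipschitz function of $\zeta\exp(-2iV_t^k)$. Therefore $d$ and its running minimum $d^*$ belong to $S_G^2(I_k)$, the latter as a limit of minima over finite grids. For $\eta\in(0,\pi/2)$, let $\tau_\eta$ be the first time at which $d\leq\eta$. The process $(d^*/\eta)\wedge1$ lies in $M_G^2(I_k)$ and differs from $I_{\{t<\tau\}}$ only on $[\tau_\eta,\tau)$.

On $I_k$, the drift of $V^k$ is bounded and its variance rate is bounded away from zero, uniformly in $P$. Before $\tau$, the process $V^k$ stays between two consecutive points of the above set. Translate them to $0$ and $\pi$, and let
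\[
\varphi(x)=\cosh(A\pi/2)-\cosh(A(x-\pi/2)).
\]
For a large constant $A$, the drift of $\varphi$ along the translated process is at most $-1$. Since $\varphi\geq0$ on $[0,\pi]$, It\^o's formula gives
\[
E_P[\tau\wedge t_k-\tau_\eta\wedge t_k]\leq\varphi(\eta)\quad\text{for every }P\in\cP.
\]
The right side tends to zero with $\eta$. Hence $\chi\in M_G^2(I_k)$, and then $e=\zeta\exp(i\int_{t_{k+1}}^\cdot\chi w\,dW)\in S_G^2(I_k)$. Both processes are bounded, so they also lie in the corresponding spaces with exponent $\beta$.

\emph{Step 2: starting from time zero.} Define $(e^j,\chi^j)$ to be $(1,1)$ before $t_j$. Apply Step 1 successively on $I_{j-1},\ldots,I_0$, starting from $e^j_{t_j}=1$. On $[t_0,\bar T]$, continue by (\ref{rot}) with $\chi^j=1$.

Let $j>k$. On the event $A_k\cup\cdots\cup A_{j-1}$, all pairs $(e^{j'},\chi^{j'})$ with $j'\geq j$ coincide on $(t_k,\bar T]$. By (\ref{half}), the complement of this event has probability at most $2^{k-j}$ under every $P\in\cP$. Since the processes are bounded and $t_k\to0$, the pairs converge in $M_G^\beta(0,\bar T)$, and $e^j_{\bar T}$ converges in $L_G^\beta$. On each $(t_k,\bar T]$ the sequence is q.s.\ eventually constant, so the limit satisfies (\ref{rot}).
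\end{proof}

We now define the extremal system. It depends on a cutoff $r_*\in(L_3,\infty]$, above which the diffusion is switched off. For $r\geq L_3$ put $\lambda=L_1+L_2r$. If $r\leq r_*$, set
\[
c=\begin{cases}\lambda,&n=1,\\ \lambda\wedge c_0,&n\geq2,\end{cases}\qquad w=\sqrt{\lambda^2-c^2}.
\]
If $r>r_*$, set $c=w=0$. In all cases $cw=c_0w$. Let
\[
F_*(r)=L_3+r\big[L_1+\lambda+L_1c+\tfrac12\os^2w^2\big],\qquad\bar T=\int_{L_3}^\infty\frac{dr}{F_*(r)}.
\]
We have $F_*=F_n$ up to $r_*$, and $L_2r^2\leq F_*\leq F_n$ everywhere. Thus
\begin{equation}
T_n\leq\bar T\leq T_n+(L_2r_*)^{-1}. \label{barT}
\end{equation}
For the rest of this section, $r(t)$ is defined for $t\in(0,\bar T]$ by $\int_{r(t)}^\infty dr/F_*(r)=t$. Then $r'=-F_*(r)$ a.e., $r(\bar T)=L_3$ and $r(0+)=\infty$. We write $\lambda_t,c_t,w_t$ for the values at $r(t)$.

Next we choose a solution $(e,\chi)$ of (\ref{rot}). If $n=1$, then $w=0$ and we take $e=\chi=1$. If $n\geq2$ and $r_*<\infty$, then $w$ is bounded and we take $\chi=1$ and $e_t=\exp(i\int_0^tw\,(dB-c_0d\qB))$. If $n\geq2$ and $r_*=\infty$, then $F_*(r)\sim\os^2L_2^2r^3/2$ as $r\to\infty$. Hence $w_t\sim(\os\sqrt t)^{-1}$ as $t\downarrow0$, and Lemma \ref{le-rot} applies.

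Let $h_t=(c_t+i\chi_tw_t)e_t/\lambda_t$, so that $|h_t|\leq1$. Given $T\geq\bar T$, take $x_0=0$ and
\begin{equation}
\begin{array}{ll}
b=(L_1e_t\cdot x+L_2y)e_t,\quad & \sigma=(L_1e_t\cdot x+L_2y)h_t,\\
f=-L_3e_t\cdot x-L_1y-L_1z,\quad & \phi=L_3e_{\bar T}\cdot x
\end{array}
\label{model}
\end{equation}
for $t\leq\bar T$, with $b=\sigma=f=0$ for $t>\bar T$. This system satisfies (A1)--(A3), and its Riccati equation has explicit solutions. Put $\kappa_t=1+(L_1c_t+\os^2w_t^2)/\lambda_t$.

\begin{lemma}
\label{le-expl}Let $P\in\cP$ satisfy $\gamma=\os^2$ on $[0,\bar T]$. Let $\rho$ solve
\begin{equation}
-\rho'=L_3+L_1\rho+\kappa_t\rho(L_1+L_2\rho)-\tfrac12\os^2w_t^2\rho \label{ode}
\end{equation}
on an interval $[t_0,\bar T]$ on which $w$ is bounded. For the coefficients $b,\sigma,f$ in (\ref{model}), the triple $(\mu,\nu,M)=(\rho e,\,i\chi w\rho e,\,0)$ satisfies the differential equation in (\ref{ric}) on this interval, and (\ref{l}) becomes
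\begin{equation}
dl_t=l_t\big[(L_1+L_2\kappa_t\rho(t))dt+c_0dB_t\big]. \label{l2}
\end{equation}
The function $\rho=r$ solves (\ref{ode}) on $(0,\bar T]$.
\end{lemma}

\begin{proof}
We have $b_x+b_y\mu^\top=(L_1+L_2\rho)ee^\top$ and $\sigma_x+\sigma_y\mu^\top=(L_1+L_2\rho)he^\top$. Also $\gamma\nu-f_z\mu=\rho(L_1+i\os^2\chi w)e$, whose inner product with $h$ is $\rho(\kappa-1)$. This gives (\ref{l2}) and
\[
g=-\big[L_3+L_1\rho+\kappa\rho(L_1+L_2\rho)\big]e-L_1\nu.
\]
On the other hand, (\ref{rot}) and $c_0\os^2=L_1$ give
\[
d(\rho e)=\big[(\rho'-\tfrac12\os^2w^2\rho)e-L_1\nu\big]dt+\nu\,dB.
\]
The two drifts agree by (\ref{ode}). For $\rho=r$, the right side of (\ref{ode}) equals $F_*(r)$.
\end{proof}

On $(\bar T,T]$ we extend these solutions by keeping $\mu$ and $l$ constant and setting $\nu=0$. The systems in the next theorem do not involve the control, so its conclusions hold for every control domain and every control.

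\begin{theorem}
\label{th-ex}Each of the following occurs for some system satisfying (A1)--(A3).
\begin{description}
\item[(i)] For $T\geq T_n$: the system is affine and has no solution.
\item[(ii)] For $T\geq T_n$: the system is linear, and along its zero solution the adjoint equation has no solution under the worst-case measure $\bar P\in\cP^*$.
\item[(iii)] For $T>T_n$: the system is linear, and every $y\geq0$ is the value $Y_0$ of a solution.
\item[(iv)] For $T>T_n$, $n\geq3$ and $L_1>0$: the coefficients are deterministic, and along a solution with $K=0$ the adjoint equation has no solution under $\bar P$.
\end{description}
\end{theorem}

\begin{proof}
(i) Take $r_*=\infty$, so that $\bar T=T_n$, and replace $\phi$ in (\ref{model}) by $L_3e_{\bar T}\cdot x+1$. Suppose that $(X,Y,Z,K)$ is a solution. It satisfies (\ref{lin}) with $\phi^0=1$ and $\Xi=0$. For $t\in(0,\bar T]$, apply (\ref{dual}) under $\bar P$ with $\mu=re$. Since $K$ is non-increasing, (\ref{l2}) gives
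\begin{equation}
E_{\bar P}[Y_t-r(t)e_t\cdot X_t]\geq E_{\bar P}[l_T]=\exp\Big(\int_t^{\bar T}(L_1+L_2\kappa_sr(s))ds\Big). \label{low}
\end{equation}
By (\ref{ode}),
\[
-\frac{r'}{r}-(L_1+L_2\kappa r)=\frac{L_3}{r}+L_1\kappa-\frac12\os^2w^2.
\]
As $\kappa\leq1+L_1+\os^2w$, this is at most $1+L_1+L_1^2+\os^2L_1^2/2$. Integrating, we find that the right side of (\ref{low}) is at least $r(t)/C$, with $C$ independent of $t$. Therefore
\[
C^{-1}\leq r(t)^{-1}E_{\bar P}[|Y_t|]+E_{\bar P}[|X_t|].
\]
The right side tends to zero as $t\downarrow0$, a contradiction.

(ii) Take (\ref{model}) with any cutoff for which $\bar T\leq T$, for example $r_*=\infty$. Along the zero solution, $\cP^*=\cP$. By Lemmas \ref{le-adj} and \ref{le-expl}, a solution of the adjoint equation under $\bar P$ must satisfy $p_t=r(t)l_te_t$ for each $t\in(0,\bar T]$. Then $E_{\bar P}[l_t^2]=r(t)^{-2}E_{\bar P}[|p_t|^2]\to0$ as $t\downarrow0$, which contradicts $l_0=1$.

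(iii) By (\ref{barT}) we can choose $r_*<\infty$ with $\bar T\leq T$. Then $c$, $w$ and $1/r$ are bounded. Let $Y\geq0$ solve the linear equation
\begin{equation}
dY_t=Y_t\Big[-\Big(\frac{L_3}{r(t)}+L_1+L_1c_t\Big)dt+c_tdB_t+\frac12w_t^2(d\qB_t-\os^2dt)\Big],\qquad Y_0=y, \label{Y}
\end{equation}
on $[0,\bar T]$. Set
\[
\xi_t=\frac{Y_t}{r(t)},\qquad X_t=\xi_te_t,\qquad Z_t=c_tY_t,\qquad K_t=\frac12\int_0^tw_s^2Y_s(d\qB_s-\os^2ds).
\]
After $\bar T$, keep $X,Y,K$ constant and set $Z=0$. By Theorem \ref{th-G}(iii), $K$ is a non-increasing $G$-martingale. Equation (\ref{Y}) is the backward equation of (\ref{model}), and $Y_T=L_3\xi_{\bar T}=\phi(X_T)$.

From $r'=-F_*(r)$ we get $d\xi=\xi(\lambda\,dt+c\,dB+\frac12w^2d\qB)$. Together with (\ref{rot}), this gives, on $(0,\bar T]$,
\[
dX=\xi e\big[\lambda\,dt+(c+i\chi w)dB+i\chi w(c-c_0)d\qB\big]=\lambda\xi\,(e\,dt+h\,dB).
\]
Since $\lambda\xi=L_1e\cdot X+L_2Y$, this is the forward equation. It extends to $t=0$ because $\lambda\xi\leq CY$ and $X_t\to0$. In particular $X\in S_G^2(0,T)$, and we have a solution.

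(iv) The integral (\ref{Tn}) is continuous in $(L_1,L_2,L_3)$. We can therefore carry out the construction with positive constants $L_j'<L_j$ and a finite cutoff, in such a way that $\bar T\leq T$. Let $\lambda,c,w$ refer to these constants. For a constant $A>0$ put
\[
e(x)=\exp(ix_3/A),\qquad s(x)=e(x)\cdot(\sin x_1+i\sin x_2),\qquad \eta(x,y)=L_1's(x)+L_2'\sin y.
\]
In $\mathbb C\times\R\subset\R^n$, take $x_0=0$, $\phi=L_3's(x)$ and, for $t\leq\bar T$,
\[
b=\big(\eta\,e(x),\,-AL_1'w_t\big),\qquad \sigma=\Big(\eta\,\frac{c_t+iw_t}{\lambda_t}e(x),\,Aw_t\Big),\qquad f=-L_3's(x)-L_1'y-L_1'z.
\]
Let $b,\sigma,f$ vanish after $\bar T$. The derivatives in $x_3$ are $O(1/A)$, so (A1)--(A3) hold for large $A$.

One solution is $X_t^3=A\int_0^{t\wedge\bar T}w_s(dB_s-L_1'ds)$, with all other components of $X$ and $Y,Z,K$ equal to zero. Along it the derivatives in $x_3$ vanish, and under $\bar P$ we have $e(X_t)=e_t$ for $t\leq\bar T$. Thus the adjoint equation under $\bar P$ is that of (\ref{model}) with the constants $L_j'$. It has no solution by the proof of (ii).
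\end{proof}

One might hope to keep (\ref{der}) beyond $T_n$ by simply assuming that the state equation is uniquely solvable. The next theorem rules this out. The reason is that $\cP^{*\alpha}$ contains measures under which the linearized system is close to resonance, although they play no role in the cost. In the definition of $\mathcal D(u)$ we now retain only those $P$ under which the adjoint equation has a unique solution.

\begin{theorem}
\label{th-void}Let $\us<\os$ and $T>T_n$. There is a system satisfying (A1)--(A3), with $U=[0,1]$, that has a unique solution for every control and has the following properties at $u^*=0$.
\begin{description}
\item[(i)] The control $u^*$ maximizes $J$, and $J(\varepsilon)-J(0)=\varepsilon J(1)<0$ for the constant controls $\varepsilon\in(0,1]$.
\item[(ii)] Under every $P\in\cP^*$, the adjoint equation has a unique solution and $\Lambda^P(1)<0$.
\item[(iii)] $\mathcal D(u)\geq0$ for every $u\in\cU$, and $\mathcal D(1)=+\infty$.
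\end{description}
\end{theorem}

\begin{proof}
Since $T_n(L_3/2)>T_n$, we can choose $r_*<\infty$ with $\bar T<T\wedge T_n(L_3/2)$. Let $r_0$ be the bound for $|\mu|$ that Lemma \ref{le-ric} gives on $[0,\bar T]$, for the horizon $\bar T$ and $a=L_3/2$. Choose $t_1\in(0,\bar T)$ with $r(t_1)>3r_0$.

Modify (\ref{model}) by adding $ve_tI_{[0,t_1]}(t)$ to $b$ and $2r_0vI_{[0,t_1]}(t)$ to $f$. Replace $\phi$ by
\[
\phi(x)=L_3\zeta\,\big(\sin(e_{\bar T}\cdot x)-2\big),\qquad \zeta=\frac{\qB_T-\qB_{\bar T}-\us^2(T-\bar T)}{(\os^2-\us^2)(T-\bar T)}\in[0,1].
\]
Assumptions (A1)--(A3) hold.

On $[\bar T,T]$ the process $X$ is constant, and the backward equation has a unique solution, with $Y_t=\E_t[\phi(X_{\bar T})]$. Since $\E_{\bar T}[-\zeta]=0$, we get $Y_{\bar T}=0$ whatever $X_{\bar T}$ is. So the system reduces to a linear system on $[0,\bar T]$ with zero terminal function. By Theorem \ref{th-wp} with $a=L_3/2$, it has a unique solution for each control.

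For $u^*=0$ the solution vanishes on $[0,\bar T]$, and $K_T^*=-2L_3\zeta$. Hence $J(0)=0$, $\cP^*=\{P\in\cP:\zeta=0\ P\text{-a.s.}\}$ and $\phi_x(X_T^*)=L_3\zeta e_{\bar T}$.

(i) Given $u$, apply (\ref{dual}) to the reduced system, under a measure $P$ for which its process $K$ vanishes. This gives
\begin{equation}
J(u)=E_P\Big[\int_0^{t_1}(e_t\cdot\mu_t-2r_0)l_tu_tdt\Big],\qquad|\mu|\leq r_0,\quad l>0. \label{J}
\end{equation}
Thus $J(u)\leq0$ and $J(1)<0$. The reduced system is positively homogeneous in the solution and the control, so $J(\varepsilon)=\varepsilon J(1)$.

(ii) Under $P\in\cP^*$ we have $\phi_x=0$. A regular solution of (\ref{ric}) is obtained by taking $\mu=0$ after $\bar T$ and using Lemma \ref{le-ric} before $\bar T$. By Lemma \ref{le-adj}, the adjoint equation is uniquely solvable. The quantity $\Lambda^P(1)$ has the form of the right side of (\ref{J}) with $u=1$, so it is negative.

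(iii) For $\theta\in[0,1]$, let $P_\theta\in\cP$ have $\gamma=\os^2$ up to $\bar T$ and $\gamma=\us^2+\theta(\os^2-\us^2)$ afterwards. Then $\zeta=\theta$ under $P_\theta$. If $u=0$ on $[0,t_1]$, $dt\otimes\bar P$-a.e., then $\mathcal D(u)\geq\Lambda^{P_0}(u)=0$. We show that $\mathcal D(u)=+\infty$ for all other $u$.

A positive function $\rho$ solves (\ref{ode}) exactly when $\eta=1/\rho$ solves
\[
\eta'=L_3\eta^2+\big(L_1+L_1\kappa_t-\tfrac12\os^2w_t^2\big)\eta+L_2\kappa_t.
\]
This equation has bounded coefficients. The function $1/r$ solves it on $[0,\bar T]$ and vanishes at $0$; in particular $r(t)\geq1/(Ct)$. For $\theta<1$ close to $1$, the solution $\eta_\theta$ with $\eta_\theta(\bar T)=1/(\theta L_3)$ exists on $[0,\bar T]$, by continuous dependence. It is strictly larger than $1/r$ on this closed interval, and it converges uniformly to $1/r$ as $\theta\uparrow1$.

Thus $\rho_\theta=1/\eta_\theta$ is a bounded solution of (\ref{ode}). For $\theta$ close to $1$ it satisfies $\rho_\theta\geq3r_0$ on $[0,t_1]$. By Fatou's lemma, $\int_0^t\rho_\theta(s)ds\to\infty$ for every $t>0$. Lemmas \ref{le-expl} and \ref{le-adj} show that the adjoint equation under $P_\theta$ is uniquely solvable, with $p=l\rho_\theta e$ on $[0,\bar T]$. By (\ref{l2}) and Fatou's lemma again,
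\[
\Lambda^{P_\theta}(u)\geq r_0E_{\bar P}\Big[\int_0^{t_1}\exp\Big(L_2\int_0^t\rho_\theta(s)ds+c_0B_t-\tfrac12c_0^2\os^2t\Big)u_tdt\Big]\longrightarrow\infty\quad\text{as }\theta\uparrow1.
\]

For $\alpha\in(0,1)$, let $Q=(1-\alpha)\underline P+\alpha P_\theta$. Since $\underline P\in\cP^*$, we have $Q\in\cP^{*\alpha}$. The event $\{\lim_{t\downarrow0}\qB_t/t=\os^2\}$ belongs to $\cF_0^Q$ and separates $P_\theta$ from $\underline P$. So the regular solutions of (\ref{ric}) under these two measures combine into one under $Q$. The adjoint equation under $Q$ is therefore uniquely solvable, and
\[
\Lambda^Q(u)=(1-\alpha)\Lambda^{\underline P}(u)+\alpha\Lambda^{P_\theta}(u).
\]
Letting $\theta\uparrow1$ with $\alpha$ fixed proves $\mathcal D(u)=+\infty$.
\end{proof}

The function $\phi$ in this example is not convex. The example refutes the identity (\ref{der}) beyond $T_n$, and makes no assertion about sufficiency for convex data.

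\section{Uniqueness at the critical horizon}

For $n\geq2$ and $r_*=\infty$, the last term in (\ref{Y}) is not integrable at zero when the volatility is a constant smaller than $\os$. We now show that no other choice of coefficients avoids this obstacle. The second half of the uniqueness proof is an argument of Nagumo type \cite{Na}.

\begin{theorem}
\label{th-crit}Let $n\geq2$ and $T=T_n$.
\begin{description}
\item[(i)] If $\us<\os$, then every system satisfying (A1)--(A3) has at most one solution for each $u\in\cU$.
\item[(ii)] If $\us=\os$, then there is a linear system satisfying (A1)--(A3) for which every $y\in\R$ is the value $Y_0$ of a solution.
\end{description}
\end{theorem}

\begin{proof}
(i) Let hats denote the difference of two solutions, and let $r$ be as in Section 3 with $a=L_3$. By (\ref{cone}) with $\Xi=0$,
\begin{equation}
|\hat Y_t|\leq r(t)|\hat X_t|\quad\text{q.s., for each }t\in(0,T]. \label{cone2}
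\end{equation}
Taking $c=0$ in (\ref{Theta}) gives $F_n(r)\geq\os^2L_2^2r^3/2$. Hence
\[
t=\int_{r(t)}^\infty\frac{dr}{F_n(r)}\leq\frac1{\os^2L_2^2r(t)^2}.
\]
So the drift and the diffusion coefficient of $\hat X$ are both bounded by $(L_1+(\os\sqrt t)^{-1})|\hat X_t|$.

Let $P\in\cP$ satisfy $\gamma\leq\theta\os^2$ for a constant $\theta\leq1$, and put $\psi(t)=E_P[|\hat X_t|^2]$. It\^o's formula gives $\psi'(t)\leq(\theta t^{-1}+Ct^{-1/2})\psi(t)$ for a.e.\ $t$. Therefore
\begin{equation}
\psi(t)\leq C(t/s)^\theta\psi(s),\qquad0<s\leq t\leq T. \label{nag1}
\end{equation}
Since $\hat X_0=0$, the forward equation also gives
\begin{equation}
\psi(s)\leq C\int_0^sE_P[|\hat X_t|^2+|\hat Y_t|^2]dt. \label{nag2}
\end{equation}

First take $P=\underline P$ and $\theta=\us^2/\os^2<1$. By (\ref{nag2}), $\psi(s)=O(s)$, and letting $s\downarrow0$ in (\ref{nag1}) yields $\psi\equiv0$. By (\ref{cone2}) and continuity, $\hat Y_0=0$ $\underline P$-a.s. As $\hat Y_0$ is a constant, it is zero under every measure in $\cP$.

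Now take any $P\in\cP$ and $\theta=1$. Both $\hat X$ and $\hat Y$ are continuous in $L^2(P)$ and vanish at time zero. Hence (\ref{nag2}) gives $\psi(s)=o(s)$, and (\ref{nag1}) again yields $\psi\equiv0$. Thus $\hat X=0$ and $\hat Y=0$ q.s. The components $Z$ and $K$ then agree as in Theorem \ref{th-wp}.

(ii) Take (\ref{model}) with $r_*=\infty$. Since $\qB_t=\os^2t$, the last term in (\ref{Y}) and the process $K$ vanish. The remaining coefficients in (\ref{Y}) are bounded, because $c\leq c_0$. The proof of Theorem \ref{th-ex}(iii) therefore applies, now for every $y\in\R$.
\end{proof}

We close with the simplest form of the rotation mechanism.

\begin{example}
Let $\us=\os=1$ and $T=1$. Take $(e,\chi)$ from Lemma \ref{le-rot} with $c_0=0$ and $w_t=t^{-1/2}$. Then $d(\sqrt t\,e_t)=i\chi_te_tdB_t$. Hence the planar system
\[
dX_t=Y_t\,i\chi_te_t\,dB_t,\qquad dY_t=Z_tdB_t,\qquad X_0=0,\qquad Y_1=e_1\cdot X_1
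\]
has the solution $(X_t,Y_t,Z_t)=(y\sqrt t\,e_t,\,y,\,0)$ for every $y\in\R$. Here $b=f=0$. When $X$ is scalar, every Lipschitz system with $b=f=0$, $\sigma=\sigma(t,\omega,x,y)$ and square integrable data is uniquely solvable on every horizon, by \cite[Theorem 1.2 and Remark 1.4]{Zh}. That result therefore does not extend to a two-dimensional forward state.
\end{example}

\end{document}
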